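\documentclass{amsart}
\usepackage{amssymb,amsmath,bm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{preview}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\trace}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}^{(d)}}
\newcommand{\tm}{\tilde{\mu}}
\newcommand{\tS}{\tilde{\Sigma}}

\begin{document}

\title[Tensor Moments by the Product Rule]{Tensor Moments of Gaussian Mixture Models:\\ A Proof by the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian mixture models (GMMs) can be fitted by matching moment tensors that are never formed. Pereira, Kileel and Kolda achieved this with a closed form for the $d$th moment tensor and a Bell-polynomial formula for the inner product of two such tensors. We derive both formulas from one lemma, which trades derivatives of the moment generating function in its argument for derivatives in the mean and covariance. The inner product formula, which is the hard part, then reduces to the product rule for powers of a single matrix. Beyond the moment generating function itself, the proof uses no integral, matrix factorization, determinant, inverse or power series. It applies unchanged to singular and indefinite matrices. The recursions for implicit computation and the debiasing theorem follow in a few lines.
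\end{abstract}

\maketitle

\section{Introduction}

A Gaussian mixture model (GMM) describes a population made of finitely many Gaussian groups. One way to estimate its parameters is to match its moments to those of a sample. In dimension $n$ the $d$th moment has $n^d$ entries, so a practical method has to compare moments without writing them down. \citet{PKK}, whom we abbreviate PKK, showed how to do this. In this work we give a short, self-contained proof of the theory behind their method.

\subsection{Gaussians and Their Mixtures}

Let $\mu\in\R^n$ and let $\Sigma\in\R^{n\times n}$ be positive semidefinite, possibly singular. The notation $X\sim\N(\mu,\Sigma)$ means that
\begin{equation}\label{eq:mgf}
 \E\bigl(e^{z^\top X}\bigr)=\exp\bigl(z^\top\mu+\tfrac12 z^\top\Sigma z\bigr)
 \quad\text{for all } z\in\R^n.
\end{equation}
This standard definition is all that we use about Gaussians. A mixture $\sum_{j=1}^m\lambda_j\,\N(\mu_j,\Sigma_j)$ is a convex combination of such laws.

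\subsection{Moments and Their Inner Products}

The central result of PKK has two parts, which are Theorems 3.1 and 4.1, and Proposition 3.3, in their numbering. The first describes the moment tensor and the second computes with it. Below, $\sym$ denotes symmetrization and $B_d$ the complete Bell polynomial.

\begin{preview}[Preview of Theorems \ref{thm:moment}, \ref{thm:inner} and \ref{thm:gmm}]
Let $d\ge1$.

\textup{(A)} If $X\sim\sum_{j=1}^m\lambda_j\,\N(\mu_j,\Sigma_j)$, then
\begin{equation}\label{eq:gmm}
 \E(X^{\otimes d})=\sum_{j=1}^m\sum_{k=0}^{\lfloor d/2\rfloor}\lambda_j\,C_{d,k}
 \sym\bigl(\mu_j^{\otimes(d-2k)}\otimes\Sigma_j^{\otimes k}\bigr),
 \qquad C_{d,k}=\frac{d!}{(d-2k)!\,k!\,2^k}.
\end{equation}

\textup{(B)} If $X\sim\N(\mu,\Sigma)$ and $\tilde X\sim\N(\tm,\tS)$, then
\[
 \bigl\langle\E(X^{\otimes d}),\E(\tilde X^{\otimes d})\bigr\rangle=B_d(\kappa_1,\dots,\kappa_d),
\]
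where, with $Z=\Sigma\tS$ and $Z^0=I$,
\begin{equation}\label{eq:kappa}
 \kappa_k=
 \begin{cases}
  k!\,\tm^\top Z^r\mu & \text{if } k=2r+1,\\[2pt]
  (k-1)!\trace(Z^{r+1})+\frac{k!}{2}\bigl(\mu^\top\tS Z^r\mu+\tm^\top Z^r\Sigma\tm\bigr) & \text{if } k=2r+2.
 \end{cases}
\end{equation}
\end{preview}

PKK also extend (B) to arbitrary symmetric matrices, in their Lemma A.4. We work in that generality from the start.

\subsection{Applications to Parameter Estimation}

The squared distance between a model moment and a sample moment expands into inner products of type (B), because a data point is a Gaussian with zero covariance. Corollary \ref{cor:grad} and Theorem \ref{thm:gmm} record the resulting formulas. Replacing $\Sigma$ by $-\Sigma$ in the moment formula removes Gaussian noise of known covariance from a sample moment. This is the debiasing theorem of PKK, proved here as Theorem \ref{thm:debias}.

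\subsection{Approach and Tools}

Moments are derivatives of \eqref{eq:mgf} in $z$ at the origin. We convert them into derivatives in the parameters, which lets us set $z=0$ before differentiating. The function \eqref{eq:mgf} then becomes the constant $1$, and only polynomials remain.

The inner product in (B) comes from an operator of second order in $z$. Once the covariance is allowed to vary, its counterpart in the parameters is of first order, so the product rule applies. That rule produces the Bell polynomial, the matrix powers and the factorials in \eqref{eq:kappa}. The calculation consists of the two displays \eqref{eq:L} and \eqref{eq:powers} and a substitution.

\subsection{Related Work}

The identities proved here are known, and our contribution is the proof. We know of three earlier routes to (B).

PKK factor both covariances and apply a singular value decomposition to split $\langle X,\tilde X\rangle$ into independent scalar terms. They evaluate two Gaussian integrals, expand a logarithm, reassemble the singular values into matrix products, and convert cumulants to moments. A separate continuation argument covers indefinite matrices.

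A shorter route stacks $X$ and $\tilde X$, views $\langle X,\tilde X\rangle$ as a quadratic form, and quotes the cumulants of Gaussian quadratic forms \citep{MP}. \citet{LAM} compute these inner products from such cumulants. The difficulty then lies in the quoted formula. Its usual proof finds the Laplace transform of the form, by diagonalization or through a determinant and an inverse, and expands the logarithm in a series; see \citet{AGMA} for a recent account. We borrow the stacking and need none of the later steps.

A third route applies Wick's formula, sorts the components of the resulting diagrams into paths and cycles, and counts the labeled components of each kind. \citet{Fo} proved Mehler's formula, which is essentially the case $n=1$ of (B), by such a count. \citet{KN} treat noncentral Wishart moments with graphs. Our proof of (B) uses neither Wick's formula nor a count of diagrams, and it does not depend on (A).

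For a single Gaussian, (A) goes back to \citet{Ho}; see \citet[Sec.~6.1]{CD}. It is a form of the theorem of \citet{Is}, of which \citet{MVV} give an invariant-theoretic proof. PKK obtain (A) from the quoted univariate formula and the correspondence between symmetric tensors and polynomials. We need neither. However, (A) alone also has a classical proof, by multiplying two exponential series, and ours is not shorter than that one. The saving over earlier proofs is in (B), and in obtaining both parts from the same lemma. Our debiasing argument is the classical one for Hermite polynomials.

The ingredients of that lemma have precedents. Generating moments by differentiating in a parameter is standard for exponential families \citep{Mo,Ri}. The closest work that we know in this direction is that of \citet{LM}, who differentiate the Laplace transform of the noncentral Wishart law. The operators in our proof of (A) are the usual Hermite raising operators, and the expansion over set partitions is the standard recurrence for Bell polynomials \citep{Be,Rio}. We have not found the derivation of (B) from \eqref{eq:L} and \eqref{eq:powers} in the literature.

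\section{Preliminaries}

\subsection{Tensors}

Write $[d]=\{1,\dots,d\}$. A tensor of order $d$ is a real array indexed by $[n]^d$, and its $d$ index positions are its \emph{modes}. The inner product of two tensors is the sum of the products of corresponding entries. The map $\sym$ averages a tensor over all permutations of its modes. It fixes symmetric tensors, and permuting the modes of its argument does not change its value.

\subsection{Bell polynomials}

Let $\Pi_d$ be the set of partitions of $[d]$ into nonempty blocks. The complete Bell polynomials are $B_0=1$ and
\begin{equation}\label{eq:bell}
 B_d(x_1,\dots,x_d)=\sum_{\pi\in\Pi_d}\,\prod_{\beta\in\pi}x_{|\beta|}.
\end{equation}
There are $d!/\prod_k\bigl(j_k!\,(k!)^{j_k}\bigr)$ partitions with $j_k$ blocks of size $k$ for each $k$, so \eqref{eq:bell} agrees with the definition in PKK. In particular, $C_{d,k}$ counts the partitions into $k$ pairs and $d-2k$ singletons.

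\subsection{Derivatives in the parameters}

For a vector $u$ and a symmetric matrix $S$ of the same dimension, put
\[
 G(z)=G_{u,S}(z)=\exp\bigl(z^\top u+\tfrac12z^\top Sz\bigr).
\]
This function is smooth in $(z,u,S)$, and $G(0)=1$. Let
\[
 \M(u,S)=\nabla^dG_{u,S}(0)
\]
be the symmetric tensor of its $d$th partial derivatives in $z$ at the origin. A moment generating function that is finite everywhere may be differentiated under the expectation, so \eqref{eq:mgf} gives
\begin{equation}\label{eq:link}
 \E(X^{\otimes d})=\M(\mu,\Sigma)\quad\text{if } X\sim\N(\mu,\Sigma).
\end{equation}

By a \emph{vector field} we mean an operator
\[
 (Df)(u,S)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}f(u+tv,\,S+tV),
\]
where the vector $v$ and the symmetric matrix $V$ are polynomial functions of $(u,S)$. It obeys the product rule, and we specify it by its values $Du=v$ and $DS=V$. By the chain rule,
\begin{equation}\label{eq:chain}
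 \nabla G=(u+Sz)\,G
 \quad\text{and}\quad
 DG=\bigl(z^\top(Du)+\tfrac12z^\top(DS)z\bigr)\,G.
\end{equation}

\begin{lemma}[Exchange of derivatives]\label{lem:exchange}
Let $L_1,\dots,L_d$ be linear differential operators in $z$ with constant coefficients. Suppose that, for all $(z,u,S)$ and all $a\in[d]$,
\[
 L_aG=(c_a+D_a)\,G,
\]
where $c_a$ is a polynomial in $(u,S)$ and $D_a$ is a vector field. Then
\[
 (L_1\cdots L_d\,G)(0)=\sum_{\pi\in\Pi_d}\,\prod_{\beta\in\pi}c_\beta,
\]
where the block $\beta=\{a_1<\dots<a_k\}$ has weight $c_\beta=D_{a_k}\cdots D_{a_2}\,c_{a_1}$.
\end{lemma}

\begin{proof}
The operator $P_a=c_a+D_a$ involves only $(u,S)$, so it commutes with each $L_b$ and with setting $z=0$. Hence
\[
 L_1\cdots L_d\,G=P_d\,L_1\cdots L_{d-1}G=\dots=P_d\cdots P_1G,
\]
and the value at $z=0$ is $P_d\cdots P_11$. We expand this by induction on $d$. Apply $P_d$ to the term of a partition of $[d-1]$. Multiplication by $c_d$ adds the block $\{d\}$, while $D_d$, by the product rule, inserts $d$ into each existing block in turn. Every partition of $[d]$ arises exactly once.
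\end{proof}

\section{Moments of Multivariate Gaussians}

Throughout this section, $\mu,\tm\in\R^n$ are arbitrary and $\Sigma,\tS\in\R^{n\times n}$ are arbitrary symmetric matrices. When the matrices are positive semidefinite, \eqref{eq:link} turns the results into statements about moments.

\subsection{Symmetric tensor formula}

We first apply the lemma to the coordinate derivatives.

\begin{theorem}\label{thm:moment}
For every $d\ge1$,
\[
 \M(\mu,\Sigma)=\sum_{k=0}^{\lfloor d/2\rfloor}C_{d,k}\sym\bigl(\mu^{\otimes(d-2k)}\otimes\Sigma^{\otimes k}\bigr).
\]
\end{theorem}

\begin{proof}
Fix an entry $(i_1,\dots,i_d)$, and let $e_i$ be the $i$th coordinate vector. By \eqref{eq:chain}, Lemma \ref{lem:exchange} applies with
\[
 L_a=\partial/\partial z_{i_a},\qquad c_a=u_{i_a},\qquad D_au=Se_{i_a},\qquad D_aS=0.
\]
At $(u,S)=(\mu,\Sigma)$, a singleton $\{a\}$ has weight $\mu_{i_a}$, a pair $\{a,b\}$ has weight $\Sigma_{i_ai_b}$, and larger blocks have weight zero. Thus each of the $C_{d,k}$ partitions into $k$ pairs and $d-2k$ singletons contributes the tensor $\mu^{\otimes(d-2k)}\otimes\Sigma^{\otimes k}$ with its modes permuted. Now apply $\sym$, which fixes $\M(\mu,\Sigma)$.
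\end{proof}

\subsection{Inner products}

We next apply the lemma to one second-order operator in dimension $2n$.

\begin{theorem}\label{thm:inner}
For every $d\ge1$, with $\kappa_k$ as in \eqref{eq:kappa},
\[
 \bigl\langle\M(\mu,\Sigma),\M(\tm,\tS)\bigr\rangle=B_d(\kappa_1,\dots,\kappa_d).
\]
\end{theorem}

\begin{proof}
For $z\in\R^{2n}$, let
\[
 J=\begin{bmatrix}0&I\\ I&0\end{bmatrix},
 \qquad
 L=\tfrac12\nabla^\top J\,\nabla=\sum_{i=1}^n\frac{\partial^2}{\partial z_i\,\partial z_{n+i}}.
\]
At the parameter values
\begin{equation}\label{eq:stack}
 u=\begin{bmatrix}\mu\\ \tm\end{bmatrix},
 \qquad
 S=\begin{bmatrix}\Sigma&0\\ 0&\tS\end{bmatrix},
\end{equation}
we have $G(z)=G_{\mu,\Sigma}(z_1,\dots,z_n)\,G_{\tm,\tS}(z_{n+1},\dots,z_{2n})$. Expanding $L^d$ shows that the inner product is $(L^dG)(0)$. We compute this quantity for general $(u,S)$ and substitute \eqref{eq:stack} at the end.

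Put $A=SJ$ and
\[
 q_k=\frac{(k-1)!}{2}\trace(A^k)+\frac{k!}{2}\,u^\top JA^{k-1}u.
\]
Let $D$ be the vector field with $Du=SJu$ and $DS=SJS$. By \eqref{eq:chain},
\begin{equation}\label{eq:L}
\begin{aligned}
 LG&=\tfrac12\bigl(\trace(SJ)+(u+Sz)^\top J(u+Sz)\bigr)\,G\\
 &=\bigl(q_1+z^\top SJu+\tfrac12z^\top SJSz\bigr)\,G=(q_1+D)\,G.
\end{aligned}
\end{equation}
We have $DA=A^2$, $Du=Au$ and $D(u^\top J)=u^\top JA$. So differentiating any one factor inserts one more $A$, and the product rule gives
\begin{equation}\label{eq:powers}
 D\trace(A^k)=k\trace(A^{k+1}),
 \qquad
 D(u^\top JA^{k-1}u)=(k+1)\,u^\top JA^ku.
\end{equation}
Hence $Dq_k=q_{k+1}$. In Lemma \ref{lem:exchange}, take $(L_a,c_a,D_a)=(L,q_1,D)$ for all $a$. A block of size $k$ has weight $q_k$, so $(L^dG)(0)=B_d(q_1,\dots,q_d)$.

Finally, at \eqref{eq:stack} we have $u^\top J=\begin{bmatrix}\tm^\top&\mu^\top\end{bmatrix}$ and, for $r\ge0$,
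\[
 A^{2r}=\begin{bmatrix}Z^r&0\\ 0&(Z^r)^\top\end{bmatrix},
 \qquad
 A^{2r+1}=\begin{bmatrix}0&Z^r\Sigma\\ \tS Z^r&0\end{bmatrix}.
\]
Inserting these in the definition of $q_k$ gives $q_k=\kappa_k$.
\end{proof}

\begin{example}
Let $n=1$ and $\mu=\tm=\Sigma=\tS=1$. By Theorem \ref{thm:moment}, the fourth moment is $1+6+3=10$. Here $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(1,3,6,30)$, and
\[
 B_4=\kappa_1^4+6\kappa_1^2\kappa_2+4\kappa_1\kappa_3+3\kappa_2^2+\kappa_4=1+18+24+27+30=10^2.
\]
\end{example}

\subsection{Recursion and gradients}

The case $\tS=0$ gives Theorem 3.5 of PKK.

\begin{corollary}\label{cor:grad}
For $x\in\R^n$, let $\alpha_d=\langle\M(\mu,\Sigma),x^{\otimes d}\rangle$, with $\alpha_0=1$ and $\alpha_{-1}=0$. Then, for $d\ge1$,
\begin{gather*}
 \alpha_d=\alpha_{d-1}\,x^\top\mu+(d-1)\,\alpha_{d-2}\,x^\top\Sigma x,\\
 \nabla_x\alpha_d=d\,\alpha_{d-1}\,\mu+d(d-1)\,\alpha_{d-2}\,\Sigma x,\\
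 \nabla_\mu\alpha_d=d\,\alpha_{d-1}\,x,
 \qquad
 \nabla_\Sigma\alpha_d=\tbinom d2\,\alpha_{d-2}\,xx^\top.
\end{gather*}
\end{corollary}

\begin{proof}
Since $x^{\otimes d}=\M(x,0)$, Theorem \ref{thm:inner} gives $\alpha_d=B_d(x^\top\mu,\,x^\top\Sigma x,\,0,\dots,0)$. In a nonzero term of \eqref{eq:bell}, the element $d$ is either alone or paired with one of $d-1$ others. This is the recursion. Differentiating \eqref{eq:bell} in its $k$th variable deletes one block of size $k$ in all possible ways, which gives $\binom dkB_{d-k}$. The gradients follow by the chain rule.
\end{proof}

\section{Gaussian Mixture Models}

Mixtures require only linearity. The next statement contains Theorems 4.1 and 4.2 of PKK.

\begin{theorem}\label{thm:gmm}
Let $X\sim\sum_{j=1}^m\lambda_j\,\N(\mu_j,\Sigma_j)$ and $d\ge1$. Then \eqref{eq:gmm} holds, and
\[
 \bigl\|\E(X^{\otimes d})\bigr\|^2=\sum_{i=1}^m\sum_{j=1}^m\lambda_i\lambda_j\,B_d\bigl(\kappa_1^{(ij)},\dots,\kappa_d^{(ij)}\bigr),
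\]
where $\kappa_k^{(ij)}$ is \eqref{eq:kappa} evaluated at $(\mu,\Sigma,\tm,\tS)=(\mu_i,\Sigma_i,\mu_j,\Sigma_j)$.
\end{theorem}

\begin{proof}
Expectation is linear in the law, so \eqref{eq:link} gives $\E(X^{\otimes d})=\sum_j\lambda_j\M(\mu_j,\Sigma_j)$. Apply Theorem \ref{thm:moment} to each term and Theorem \ref{thm:inner} to each pair of terms.
\end{proof}

In the same way, the inner product of $\E(X^{\otimes d})$ with a sample moment, and its gradients, are weighted sums of the quantities in Corollary \ref{cor:grad}.

\section{Debiasing for a Known Common Covariance}

We close with Theorem 5.1 of PKK. The integrability assumption says only that the moment being estimated exists.

\begin{theorem}\label{thm:debias}
Let $X=Y+W$, where $W\sim\N(0,\Sigma)$ is independent of $Y$ and $\E\|Y\|^d<\infty$. If $x_1,\dots,x_p$ each have the law of $X$, then
\[
 \widehat{\mathcal T}^{(d)}=\frac1p\sum_{i=1}^p\sum_{k=0}^{\lfloor d/2\rfloor}(-1)^kC_{d,k}\sym\bigl(x_i^{\otimes(d-2k)}\otimes\Sigma^{\otimes k}\bigr)
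\]
has expectation $\E(Y^{\otimes d})$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:moment}, $\widehat{\mathcal T}^{(d)}=\frac1p\sum_i\M(x_i,-\Sigma)$. For fixed $y$, \eqref{eq:mgf} gives
\[
 \E\,G_{y+W,-\Sigma}(z)=e^{z^\top y-z^\top\Sigma z/2}\,\E\bigl(e^{z^\top W}\bigr)=e^{z^\top y}.
\]
Differentiating $d$ times at $z=0$ yields $\E\,\M(y+W,-\Sigma)=y^{\otimes d}$. The entries of $\M(Y+W,-\Sigma)$ are polynomials of degree at most $d$ in $Y+W$, so they are integrable. By independence and Fubini's theorem, we may average over $y=Y$.
\end{proof}

Corollary \ref{cor:grad}, with $(\mu,\Sigma)$ replaced by $(x_i,-\Sigma)$, evaluates this estimator against rank-one tensors without forming it.

\section{Conclusions}

The moment formula and the inner product formula are two cases of Lemma \ref{lem:exchange}. A coordinate derivative moves only the mean, and the block weights vanish beyond size two. The operator for the inner product moves the covariance as well, and each new element of a block adds one matrix factor. Positivity of the covariance enters only in \eqref{eq:link}, where the tensors are identified with moments. For this reason the negative covariances used in debiasing need no separate treatment.

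\end{document}
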